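# A Short Proof of Finite Feasibility for Shifted Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the finite feasibility theorem of Schultz and Meyer for block angular optimization. The theorem assumes that the barrier shifts obey their two conditions and that each barrier problem is solved to within a fixed additive error. It says that a strictly feasible point is reached in finitely many steps if one exists, and that the barrier objective tends to $+\infty$ otherwise. For a compact block set and a continuous objective, which covers the original setting, we obtain both conclusions from a single passage to the limit, with no lemmas or slack estimates. A separate argument removes compactness when the block set and the objective are convex.

## 1 Block Angular Optimization

We consider the problem

$$\underset{x}{\text{minimize}}\ c(x)\quad\text{subject to}\quad x\in\mathcal B,\quad Dx\le d, \tag{1}$$

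where $c:\mathbb R^N\to\mathbb R$ and the $J$ rows $D_j$ of $D$ give the coupling constraints. In the report of Schultz and Meyer [6], $c$ is smooth and convex, and

$$\mathcal B=\{x\mid Ax=b,\ \ell\le x\le u\}$$

with $A$ block diagonal. The set $\mathcal B$ is taken to be compact there (see theorem 2 and section 3.2 of [6]). We call $x\in\mathcal B$ *strictly feasible* if $Dx<d$, with vector inequalities read componentwise. The set of these points is written $\mathcal B\cap\operatorname{int}\mathcal C$ in [6].

The method of [6] moves the coupling constraints into a logarithmic barrier with an enlarged right-hand side, which it then lowers toward $d$. (For related uses of shifted constraints in linear programming, see Freund [3] and Cartis and Gould [1].) The central result, theorem 4 of [6], is that this process finds a strictly feasible point whenever there is one. That theorem is our subject.

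## 2 The Feasibility Phase

Section 2.1 sets out the hypotheses, and section 2.2 states and proves the theorem. Section 2.3 compares the proof with earlier work.

### 2.1 Barriers and Shifts

Fix $\tau>0$. Let $h(t):=-\ln t$ for $t>0$ and $h(t):=+\infty$ for $t\le0$, and define

$$f(x,\theta):=c(x)+\tau\sum_{j=1}^J h(\theta_j-D_jx),\qquad f^*(\theta):=\inf_{x\in\mathcal B}f(x,\theta).$$

The map $h:\mathbb R\to(-\infty,+\infty]$ is continuous and nonincreasing. Hence $f$ is nonincreasing in $\theta$, and it is jointly continuous as a map into $(-\infty,+\infty]$ whenever $c$ is continuous. It is finite exactly when $Dx<\theta$.

The feasibility phase produces points $x^i\in\mathcal B$ and shifts $\theta^i\in\mathbb R^J$ for $i=1,2,\ldots$. A run that stops has found a strictly feasible point, so we may take the sequences to be infinite. The shifts are required to satisfy

$$d\le\theta^{i+1}\le\theta^i\qquad\text{and}\qquad Dx^i<\theta^{i+1}. \tag{2}$$

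They therefore decrease to a limit $\theta^\infty\ge d$. It is further required that

$$\theta^\infty=d\qquad\text{or}\qquad\liminf_{i\to\infty}\,(\theta^i_j-D_jx^i)=0\ \text{ for some } j. \tag{3}$$

Finally, for a constant $\beta>0$, the points satisfy

$$f(x^i,\theta^i)\le f^*(\theta^i)+\beta. \tag{4}$$

These are conditions (4), (5) and (11) of [6].

### 2.2 Finite Feasibility

The idea is that (3) supplies an accumulation point at which $\theta^\infty$ may be replaced by $d$.

**THEOREM 1** (Schultz and Meyer). *Let $\mathcal B$ be compact, let $c$ be continuous, and suppose (2), (3) and (4) hold.*

*(i) If a strictly feasible point exists, then some $x^i$ is strictly feasible.*

*(ii) If none exists, then $f(x^i,\theta^i)\to+\infty$.*

**Proof:** Choose a subsequence of $\{x^i\}$ converging to some $\bar x\in\mathcal B$. If $\theta^\infty\ne d$, use (3) to choose it so that $D_j\bar x=\theta_j^\infty\ge d_j$ for some $j$. Then

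$$f(\bar x,\theta^\infty)=f(\bar x,d),$$

because either the two shifts are equal or both sides are $+\infty$.

By (2), the values $f^*(\theta^i)$ are nondecreasing, with a limit $v\le f^*(d)$. Passing to the limit in (4) along the subsequence therefore gives

$$f^*(d)\ \le\ f(\bar x,d)\ \le\ v+\beta\ \le\ f^*(d)+\beta. \tag{5}$$

In case (i) the right end of (5) is less than $+\infty$. So $D\bar x<d$, and hence $Dx^i<d$ far enough along the subsequence. In case (ii) the left end is $+\infty$. So $v=+\infty$, and $f(x^i,\theta^i)\ge f^*(\theta^i)\to+\infty$. ∎

(The statement in [6] also assumes that $c$ is bounded below on $\mathcal B$, which is automatic here.)

The chain (5) also tells us where the iterates go.

**COROLLARY 2.** *Under the hypotheses of theorem 1, suppose a strictly feasible point exists. Then $\theta^\infty=d$, every accumulation point $\bar x$ of $\{x^i\}$ satisfies $f(\bar x,d)\le f^*(d)+\beta$, and all but finitely many $x^i$ are strictly feasible.*

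**Proof:** If $\theta^\infty\ne d$, the point chosen above has $f(\bar x,d)=+\infty$, contrary to (5). Thus $\theta^\infty=d$, and (5) holds for every accumulation point. All accumulation points then lie in the open set $\{x\mid Dx<d\}$. By compactness, only finitely many iterates lie outside it. ∎

### 2.3 Relation to Earlier Proofs

The closest argument is the one in [6], from which we keep the comparison $f^*(\theta^i)\le f^*(d)$. That proof is also brief, but it rests on two preliminary results. Theorem 1(viii) of [6] obtains monotonicity in $\theta$ from a gradient formula. Lemma 3 of [6] converts a bound on the barrier into a uniform positive lower bound on the *slacks* $\theta_j^i-D_jx^i$, a step that also needs the slacks to be bounded above and, to bound the barrier in the first place, $c$ to be bounded below. The uniform slack bound then yields (i).

Part (ii) is argued separately in [6], from the assertion that (2) and (3) drive some slack to zero when no strictly feasible point exists. This assertion needs more than (2) and (3). For example, take

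$$\mathcal B=[0,1],\qquad c=0,\qquad D=1,\qquad d=0,\qquad\theta^i=1+1/i,$$

and let $x^i$ alternate between $0$ and $1$. Both conditions hold and no point is strictly feasible, yet along the iterates equal to $0$ the slack tends to $1$ and $f$ tends to $0$. The example violates (4), so it does not contradict the theorem. It shows that a complete proof of (ii) must use (4), which the printed argument for that part does not invoke.

The proof in section 2.2 needs neither the slack bound nor a second argument for infeasibility, since the two conclusions are read from the two ends of (5). It makes no use of convexity, derivatives or the existence of minimizers. It also applies unchanged to any continuous nonincreasing $h:\mathbb R\to(-\infty,+\infty]$ that is finite exactly on $(0,\infty)$, such as the inverse barrier.

Taking limits at an accumulation point is a classical device for penalty and barrier methods (see Fiacco and McCormick [2]), and it underlies the epi-convergence of monotone sequences (see chapter 7 of Rockafellar and Wets [4]). Our contribution is to choose the accumulation point by means of (3), so that this one limit proves the whole theorem. The method is also treated in the journal article [7] and in Schultz [5]. We have not examined those two texts, and our comparison is with the proof in [6].

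## 3 Unbounded Block Constraints

Theorem 1 covers the setting of [6]. One may also wish to allow infinite entries in $\ell$ and $u$, in which case accumulation points need not exist. We show here that convexity can replace compactness, and that no lower bound on $c$ is needed. The argument returns to the slack bound of [6], but derives it from a standard midpoint comparison.

**THEOREM 3.** *Let $\mathcal B$ be any convex set, let $c$ be convex, and suppose (2), (3) and (4) hold. Then conclusions (i) and (ii) of theorem 1 hold.*

**Proof:** Put $s^i:=\theta^i-Dx^i$ and $f_i:=f(x^i,\theta^i)$. By (2), $s^i>0$, so $f_i$ is finite. Fix $i$ and $j$, and let $m:=(x^1+x^i)/2\in\mathcal B$. Since $\theta^1\ge\theta^i$,

$$\theta^1-Dm\ \ge\ (s^1+s^i)/2.$$

Component $j$ of the right side is at least $s_j^1/2$, and each other component $k$ is at least $\sqrt{s_k^1s_k^i}$. Using (4) at the first iterate and the convexity of $c$, we get

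$$f_1-\beta\ \le\ f(m,\theta^1)\ \le\ \frac{f_1+f_i}{2}+\frac\tau2\ln\frac{4s_j^i}{s_j^1}.$$

Equivalently,

$$s_j^i\ \ge\ \frac{s_j^1}{4}\exp\!\left(\frac{f_1-f_i-2\beta}{\tau}\right). \tag{6}$$

As before, $f^*(\theta^i)$ is nondecreasing with a limit $v\le f^*(d)$. Suppose $v<+\infty$. Then $f_i\le v+\beta$ for all $i$, so (6) gives a $\gamma>0$ with $s_j^i\ge\gamma$ for all $i$ and $j$. Now (3) forces $\theta^\infty=d$, and so $D_jx^i\le\theta_j^i-\gamma<d_j$ for all $j$ once $i$ is large.

In case (i) we have $v\le f^*(d)<+\infty$, so the preceding paragraph produces a strictly feasible iterate. In case (ii) it shows that $v<+\infty$ is impossible, and therefore $f_i\ge f^*(\theta^i)\to+\infty$. ∎

## 4 Summary and Conclusions

For a compact block set and a continuous objective, both parts of the Schultz–Meyer finite feasibility theorem follow from the chain (5), which is the limit of the accuracy condition (4) along one subsequence. When a strictly feasible point exists, the same chain shows that every accumulation point solves the unshifted barrier problem to within $\beta$. For a convex block set and a convex objective, the theorem remains true without any boundedness assumption.

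## References

[1] C. Cartis and N.I.M. Gould. Finding a point in the relative interior of a polyhedron. Preprint, Optimization Online, December 2006.

[2] A.V. Fiacco and G.P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* John Wiley and Sons, 1968.

[3] R.M. Freund. Theoretical efficiency of a shifted barrier function algorithm for linear programming. Working Paper OR 194-89, Massachusetts Institute of Technology, 1989.

[4] R.T. Rockafellar and R.J-B Wets. *Variational Analysis.* Springer, 1998.

[5] G.L. Schultz. Barrier decomposition for the parallel optimization of block-angular programs. Computer Sciences Technical Report 1092, University of Wisconsin–Madison, 1992.

[6] G.L. Schultz and R.R. Meyer. A structured interior point method. Computer Sciences Technical Report 934, University of Wisconsin–Madison, May 1990.

[7] G.L. Schultz and R.R. Meyer. An interior point method for block angular optimization. *SIAM Journal on Optimization*, 1:583–602, 1991.
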